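\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\newcommand{\Nn}{\mathcal N}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{When longer memory helps: a sharp threshold\\ for antipersistent binary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Metzler's stochastic antipersistent time series, each $N$-bit string is continued, with probability $p$, by the opposite of the bit that followed its previous occurrence. An observer with a window of $N+k$ bits bets that the string he sees will be continued as it was last time. We prove that for fixed $k$ and $0<p<1$ his success rate converges as $N\to\infty$, and we express the limit through the fixed point of a recursion for point processes. These limits have a sharp threshold at $p_c=2-\sqrt2$. For $1/2<p\le p_c$ every window does worse than guessing, while for $p_c<p<1$ every sufficiently long window does better. For $p=1$, fixed $j$ and large $N$, a window of $N-j$ bits has success rate close to $(2^j-1)/(2^{j+1}-1)$ on almost all De Bruijn cycles of order $N+1$.
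\end{abstract}

\section{Introduction}

A prediction algorithm can be defeated by a source that runs the same algorithm and then does the opposite. It is natural to ask whether the predictor can escape by using more memory than the source. Metzler \cite{Metzler,Thesis}, motivated by the Minority Game, introduced a simple model for this question. The source looks at the last $N$ bits and, with probability $p$, contradicts what happened when these bits last appeared. The observer looks at the last $N_{obs}$ bits and expects history to repeat itself.

For $p=1$ the source ends up on a De Bruijn cycle, and one extra bit of memory gives perfect prediction. For $p<1$ Metzler ran simulations. They suggested that for large $N$ the success rate depends only on $p$ and $N_{obs}-N$. They also showed that all the windows he plotted, including the long ones, lose to a fair coin for $p$ between $0.5$ and about $0.85$. He reduced the case $N_{obs}=N+1$ to a distribution that he could determine only at $p=1/2$. For shorter windows and $p=1$ he found the rates $1/3$ and $3/7$, assuming that strings appear on the cycle in random order.

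This paper determines the limit $N\to\infty$ for every fixed $N_{obs}-N$. In this limit, the range of $p$ in which no window beats the coin turns out to end at exactly $2-\sqrt2=0.5857\ldots$, well before $0.85$. At this value the two eigenvalues of a transfer matrix collide and become complex. Just above it the gain from long windows is extremely small, which is consistent with its absence from the simulations.

The model is a walk on a De Bruijn graph. For $p=1$ it is the Eulerian or rotor walk \cite{PDDK,HLMPPW}. The noisy version was studied on $\mathbb Z$ under the name $p$-rotor walk \cite{HLS}, and it is an example of a walk with local memory \cite{CGLL,KLS}. The closest rigorous work that we know is by Kaiser, Levine and Sava-Huss \cite{KLS}, who found the stationary law of such walks on finite graphs. That law describes one instant. The success rates depend on how the visits to different nodes interlace over about $2^N$ steps, and we know of no earlier proof that they converge.

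Section \ref{model} defines the model and states the theorems. Sections \ref{stat}--\ref{local} show that, near a typical node, the single walker behaves like a tree of independent streams that merge and split. Section \ref{rates} derives the success rates, and Sections \ref{weak}--\ref{strong} locate the threshold.

\section{The Model}\label{model}

Bits are written as $\pm1$. We fix $0<p\le1$ and put
\[
n=2^N,\qquad q=1-p,\qquad \theta=1-2p .
\]
The nodes of the De Bruijn graph are the strings of length $N$, and its edges are the strings of length $N+1$. At step $\tau$ the state consists of the current node $W_\tau$ and a decision table with one entry $a_\tau(v)=\pm1$ for each node $v$. In one step,
\begin{itemize}
\item the bit $\sigma_{\tau+1}=a_\tau(W_\tau)$ is generated;
\item this bit is appended to $W_\tau$ and the oldest bit is dropped, giving $W_{\tau+1}$;
\item the entry just used is reversed with probability $p$, independently of the past.
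\end{itemize}
The observer predicts the bit that followed the previous occurrence of the last $N_{obs}$ bits. His long-run frequency of correct predictions is $s(p,N,N_{obs})$. For $p<1$ it is almost surely a constant that does not depend on the initial state (Section \ref{stat}). For $p=1$ it depends on the cycle reached.

The successive values $\xi^v_1,\xi^v_2,\dots$ of the entry at $v$ form the \emph{stack} of $v$. A \emph{free stack} is a stationary Markov chain $(\xi_i)$ on $\{\pm1\}$ with flip probability $p$, so that $\E\xi_i=0$ and $\E\xi_i\xi_j=\theta^{|i-j|}$. We write $S(m)$ for the number of $i\in\{1,\dots,m\}$ with $\xi_i=+1$.

For a point process $Y$ on $(0,\infty)$, let $Y(t)$ be the number of its points in $(0,t]$. The \emph{thinning} $\Theta Y$ keeps the $i$-th point of $Y$ if $\xi_i=+1$, where $\xi$ is an independent free stack. The stream leaving a node along one edge is a thinning of the two streams that enter it. This suggests the equation
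\begin{equation}\label{fix}
X\overset{d}{=}\Theta(X'+X''),\qquad X',X''\text{ independent copies of }X .
\end{equation}

\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(a)] For $0<p\le1$, Eq.~\eqref{fix} has exactly one solution in law with $\E X(t)=t$ and $\E X(t)^2<\infty$ for all $t$.
\item[(b)] For $0<p<1$ and every integer $k$, the limit
\[
c_k(p)=\lim_{N\to\infty}\bigl[\,2s(p,N,N+k)-1\,\bigr]
\]
exists. It is given in terms of $X$ by Eqs.~\eqref{short} and \eqref{long} below.
\item[(c)] Let $p=1$, and fix an integer $j\ge0$ and $\varepsilon>0$. For large $N$,
\[
\Bigl|s(1,N,N-j)-\frac{2^j-1}{2^{j+1}-1}\Bigr|\le\varepsilon
\]
holds on all but a fraction $2\exp(-2^N/N^2)$ of the De Bruijn cycles of order $N+1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
Let $1/2<p<1$ and $p_c=2-\sqrt2$. The limit $\Lambda_*(p)=\lim_{k\to+\infty}|c_k(p)|^{1/k}$ exists, and the following hold.
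\begin{enumerate}
\item[(a)] If $p\le p_c$, then $c_k(p)<0$ for every integer $k$, and $\Lambda_*(p)=1/2$.
\item[(b)] If $p>p_c$, then $c_k(p)>0$ for all sufficiently large $k$, and $\Lambda_*(p)>1/2$.
\item[(c)] There are absolute constants $C_1,C_2>0$ such that, for $p>p_c$ close enough to $p_c$,
\[
e^{-C_1/\sqrt{p-p_c}}\le\Lambda_*(p)-\tfrac12\le e^{-C_2/\sqrt{p-p_c}} .
\]
\end{enumerate}
\end{theorem}

In the proofs, $c$ and $C$ are positive constants that may depend on $p$ and on other quantities declared to be fixed.

\section{Properties of the stationary state}\label{stat}

We need two facts about the stationary walk: its stacks are not far from independent, and its visits are evenly spread.

Let $b(v)$ be the bit generated at the most recent visit to $v$. Once every node has been visited, which happens almost surely, $(W,b)$ is a Markov chain: the walker reverses $b(W)$ with probability $p$ and then follows it. Let $\mathcal U$ be the set of states in which following $b$ leads from every node to $W$. This set is closed under the dynamics. Each of its states has exactly two predecessors in $\mathcal U$, because the walker must have come from the previous node on the unique cycle of $b$, and the entry there was either reversed or not. The two transition probabilities are $p$ and $q$. Hence \emph{the uniform law on $\mathcal U$ is stationary}. This is the argument of \cite[Prop.~3.4]{KLS}.

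For $p<1$ every path has positive probability, so one fixed state can be reached from all others. The stationary law is therefore unique, and by the ergodic theorem $s$ is the probability of a correct prediction in the stationary walk. For $p=1$ the set $\mathcal U$ splits into orbits of length $2n$, which are the De Bruijn cycles of order $N+1$ \cite{Metzler,HLMPPW}.

We call a walk \emph{admissible} if it is the stationary walk with $p<1$, or if $p=1$ and it starts uniformly in a family containing at least a fraction $e^{-n/N^2}$ of the cycles. Admissible walks are stationary.

The graph has $2^{n-N-1}$ spanning trees directed towards any given node \cite{BEST}. Under the uniform law on $\mathcal U$, and given $W$, the table $b$ is thus uniform on a fraction $1/n$ of all tables. The stacks are independent Markov chains started from $b$. So the stacks of an admissible walk have a joint density of at most $e^\Delta$ with respect to independent free stacks, where
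\begin{equation}\label{Delta}
\Delta=\ln n+n/N^2\le Cn/N^2 .
\end{equation}

From now on time is measured in units of $2n$ steps.

\begin{lemma}\label{spread}
Fix $t>0$ and let $T=\lfloor 2nt\rfloor$. For an admissible walk, let $\Nn_u$ be the number of steps $1\le\tau\le T$ at which the series ends in the string $u$. There is $\kappa=\kappa(p,t)$ such that, if $1\le2^j\le N$ and $u$ is an independent uniform string of length $N+1-j$, then
\[
\E(2^{-j}\Nn_u-t)^2\le\kappa 2^{-j}.
\]
\end{lemma}

\begin{proof}
Put $V_m=\sum_{|u|=m}\E(\Nn_u-2^{-m}T)^2$, so that $V_0=0$. For $|u|=m\le N$, let $\Sigma_u$ be the sum of $\sigma_{\tau+1}$ over the steps $0\le\tau<T$ at which $W_\tau$ ends in $u$. The number $\Nn'_u$ of these steps has the law of $\Nn_u$, and the two continuations of $u$ occur $(\Nn'_u\pm\Sigma_u)/2$ times. Hence
\[
V_{m+1}=\tfrac12V_m+\tfrac12\sum_{|u|=m}\E\Sigma_u^2 .
\]
As is usual for rotor walks \cite{HP}, we express $\Sigma_u$ through the table. Let $B_u(\tau)$ be the sum of $a_\tau(v)$ over the nodes $v$ ending in $u$. A visit that generates $\sigma$ changes this sum by $-2\sigma$ with probability $p$. Therefore
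\[
B_u(T)-B_u(0)=-2p\,\Sigma_u-2M_u ,
\]
where the $M_u$ are martingales evaluated at step $T$, with $\sum_u\E M_u^2=pqT$.

For a table of independent fair bits, the $B_u$ are independent and $\E\exp(2^{m-N}B_u^2/4)\le\sqrt2$. The density bound and Jensen's inequality then give, for our walk,
\[
\sum_{|u|=m}\E B_u(0)^2\le4\cdot2^{N-m}(\Delta+2^m).
\]
By stationarity the same holds at step $T$. So $\sum_u\E\Sigma_u^2\le C(n+2^{N-m}\Delta)$, and the recursion yields $V_m\le C(n+m2^{N-m}\Delta)$. For $m=N+1-j$ this is at most $Cn$, by \eqref{Delta} and $2^j\le N$. Multiplying by $2^{-m}4^{-j}$ and using $|T/2n-t|\le1/n$ finishes the proof.
\end{proof}

\section{Properties of the tree recursion}\label{tree}

Consider a binary tree of depth $r$ with independent free stacks at its nodes. It has $2^r$ input edges at level $0$ and one output edge at level $r$. A node whose incoming edges carry the numbers $m$ and $m'$ puts $S(m+m')$ on its outgoing edge. For a vector $x$ of nonnegative integer inputs, let $\Phi_e(x)$ be the number on the edge $e$ and $\Phi(x)$ the output. Let $\bar x_e$ be the average of the inputs above $e$.

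A random input is \emph{$(t,\kappa)$-spread} if, for each $0\le j\le r$ and a uniform edge $e$ of level $j$, we have $\E(\bar x_e-t)^2\le\kappa2^{-j}$. Its coordinates may be dependent. We show that a deep tree forgets such an input. The proof lets discrepancies of opposite sign annihilate, an idea used for queues by Mountford and Prabhakar \cite{MP}; see \cite{AB} for recursions on trees in general.

\begin{lemma}\label{forget}
If $x$ and $y$ are $(t,\kappa)$-spread and the pair $(x,y)$ is independent of the stacks, then $\E|\Phi(x)-\Phi(y)|\le\varepsilon_r$. Here the sequence $\varepsilon_r$ tends to $0$ and depends only on $p,t,\kappa$.
\end{lemma}

\begin{proof}
A prime denotes conditioning on $(x,y)$ and on any randomly chosen edge. Since $\E S(m)=m/2$ and $\Var S(m)\le Cm$, induction on the level gives $\E'\Phi_e(x)=\bar x_e$ and $\Var'\Phi_e(x)\le4C\bar x_e$. Put $\delta_e=\Phi_e(x)-\Phi_e(y)$. For a uniform edge $e$ of level $j$ it follows that
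\[
\E\delta_e^2\le\kappa_1,\qquad \E(\E'\delta_e)^2\le4\kappa2^{-j},
\]
with $\kappa_1=\kappa_1(p,t,\kappa)$. Let $\mu_e=\E'|\delta_e|$. If the edges $f$ and $g$ feed $e$, then $\delta_f$ and $\delta_g$ are conditionally independent, and
\begin{align*}
\mu_e&=\tfrac12\E'|\delta_f+\delta_g|\le\tfrac12(\mu_f+\mu_g)-\P'(\delta_f>0)\P'(\delta_g<0),\\
\mu_e^2&\le\tfrac12(\mu_f^2+\mu_g^2)-\tfrac14(\mu_f-\mu_g)^2 .
\end{align*}
So the level averages of $\E\mu_e$ and $\E\mu_e^2$ are bounded and nonincreasing. For large $r$ there is therefore a level $j$ with $r/2\le j<r$ at which a uniform edge $f$ and its sibling $g$ satisfy
\begin{equation}\label{pigeon}
\E\bigl[\P'(\delta_f>0)\P'(\delta_g<0)+(\mu_f-\mu_g)^2\bigr]\le C/r .
\end{equation}

Suppose that $\E|\Phi(x)-\Phi(y)|\ge\varepsilon$. Then $\E\mu_f\ge\varepsilon$, and by Cauchy--Schwarz $\mu_f\ge\varepsilon/2$ has probability at least $\gamma=\varepsilon^2/(4\kappa_1)$. If $r$ is large, Markov's inequality shows that with probability at least $\gamma/2$ both edges $e=f,g$ satisfy
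\[
\mu_e\ge\varepsilon/3,\qquad|\E'\delta_e|\le\varepsilon/6,\qquad\E'\delta_e^2\le8\kappa_1/\gamma .
\]
On this event the positive and negative parts of $\delta_e$ both have conditional mean at least $\varepsilon/12$. By Cauchy--Schwarz again, $\P'(\delta_f>0)$ and $\P'(\delta_g<0)$ are then at least $(\varepsilon/12)^2\gamma/(8\kappa_1)$. This contradicts \eqref{pigeon} for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
On an infinite tree with fixed stacks, feed in independent Poisson processes of rate $1$ at depth $r$, and call the output process $X_r$. Then $X_r(t)$ has mean $t$ and a variance that is bounded in $r$. Independent inputs of mean $t$ and bounded variance are spread, so Lemma \ref{forget} shows that $X_r(t)$ is Cauchy in $L^1$. The limits are integer valued, monotone in $t$ and have mean $t$. They define a point process $X$, which satisfies \eqref{fix}.

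Any other solution reproduces itself when independent copies of it are fed in at depth $r$. By Lemma \ref{forget} it has the same finite-dimensional distributions as $X$.
\end{proof}

Superposition and thinning preserve stationarity, so \emph{$X$ is stationary}. For $p=1$ it consists of the points $U,U+1,U+2,\dots$ with $U$ uniform on $(0,1)$, since keeping every second point of two such lattices selects one of them at random.

For $p<1$, two given points both survive a thinning with probability between $(1-|\theta|)/4$ and $(1+|\theta|)/4$. If a process of rate $1$ has second factorial moment measure $\mathfrak m$, then the sum of two independent copies has $2\mathfrak m+2\,dx\,dy$. Since $(1+|\theta|)/2<1$, induction on $r$ and Fatou's lemma give the upper bound in
\begin{equation}\label{pairs}
c\,dx\,dy\le\mathfrak m_X(dx,dy)\le C\,dx\,dy ,
\end{equation}
and \eqref{fix} gives the lower bound. In particular \emph{$X$ has no multiple points}.

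\section{The walk near a typical node}\label{local}

For a node $v$, let $\T_r(v)$ consist of the nodes from which $v$ is reached in $0,1,\dots,r-1$ steps. Its $2^r$ \emph{input edges} are the first edges of the paths of length $r$ that end at $v$. We will see that $\T_r(v)$ is a tree for most $v$. In that case we multiply the stack of each of its nodes other than $v$ by the sign that makes $+1$ mean ``move towards $v$''. Such signs do not change the law of a free stack.

\begin{lemma}\label{loc}
Fix $d\ge1$, and let $v$ be a uniform node, independent of an admissible walk. As $N\to\infty$, the passage times through the $2^d$ input edges of $\T_d(v)$ and the stacks of its nodes converge jointly in law. The limit consists of $2^d$ copies of $X$ and $2^d-1$ free stacks, all independent.
\end{lemma}

The difficulty is feedback. There is only one walker, so each exit from $\T_d(v)$ affects all later arrivals. We use the fact that a small set of nodes meets all cycles of the graph \cite{Mykk}; an approximate version of it, proved below, is enough. All feedback must pass through this set, and the visit numbers there carry little information.

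\begin{proof}
Fix $r>d$ and times $t_1,\dots,t_l$, and put $T_i=\lfloor2nt_i\rfloor$.

\emph{Layers.} Let $\ell=\lfloor\frac12\log_2N\rfloor$. The \emph{height} of a node is the number of bits that follow its last block of $\ell$ consecutive plus signs. A fraction of at most $(1-2^{-\ell})^{\lfloor N/\ell\rfloor}$ of the nodes contain no such block, and a fraction of at most $r2^{-\ell}$ have height less than $r$. Both fractions tend to $0$. Call all other nodes \emph{good}.

Both predecessors of a node of height $j\ge1$ have height $j-1$. So if $v$ is good and has height $j$, then $\T_r(v)$ is a tree occupying the heights $j-r+1,\dots,j$, and its input edges start at height $j-r$.

\emph{The record.} Let $I$ list the nodes $W_0,W_{T_1},\dots,W_{T_l}$ and, for every $i$, the number of departures from each node of height $0$ during the first $T_i$ steps. There are $n2^{-\ell}$ such nodes, so the entropy of $I$ satisfies
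\[
\operatorname{Ent}(I)\le(l+1)\ln n+\sum_i\ln\binom{T_i+n2^{-\ell}}{n2^{-\ell}}=o(n).
\]
The departures and stacks at one height determine the arrivals at the next. Arrivals and departures differ only at the endpoints of the walk, which $I$ lists. Let $x^v$ be the array of passage counts on the input edges of $\T_r(v)$ after $T_1,\dots,T_l$ steps. By induction, for a good node $v$ of height $j$, the array $x^v$ is a function of $I$ and the stacks of height at most $j-r$.

\emph{Independence of inputs and stacks.} Write $\mathcal L$ for laws, $D$ for relative entropy, and $\mathsf F^A$ for the law of independent free stacks on a set $A$ of nodes. The quantity
\[
\mathcal D(A)=D\bigl(\mathcal L(I,\xi^A)\,\big\|\,\mathcal L(I)\otimes\mathsf F^A\bigr)
\]
increases with $A$. It is the mutual information of $I$ and $\xi^A$ plus $D(\mathcal L(\xi^A)\|\mathsf F^A)$, so it is at most $\operatorname{Ent}(I)+\Delta=o(n)$.

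Each set $\T_r(v)$ meets fewer than $4^r$ others. Hence the good nodes can be divided into $4^r$ classes, within each of which the trees are disjoint. List one class as $v_1,v_2,\dots$ in order of nondecreasing height. Let $A_i$ consist of the trees of $v_1,\dots,v_{i-1}$ and of all nodes whose height is at least $r$ below that of $v_i$. Then $A_i$ is disjoint from $\T=\T_r(v_i)$, their union lies in $A_{i+1}$, and $x^{v_i}$ is a function of $(I,\xi^{A_i})$. The chain rule and the data processing inequality give
\[
D\bigl(\mathcal L(x^{v_i},\xi^{\T})\,\big\|\,\mathcal L(x^{v_i})\otimes\mathsf F^{\T}\bigr)\le\mathcal D(A_i\cup\T)-\mathcal D(A_i).
\]
Summed over $i$ and over the classes, the right side is $o(n)$. Now let $v$ be a uniform good node. By Pinsker's inequality, replacing the stacks of $\T_r(v)$ by free stacks independent of $x^v$ changes their joint law with $x^v$ by $o(1)$ in total variation.

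\emph{Forgetting the inputs.} With probability $1-O(1/n)$, none of $W_0,W_{T_1},\dots,W_{T_l}$ lies in $\T_r(v)$. The counts inside this tree then obey the recursion of Section \ref{tree}. Above each input edge of $\T_d(v)$ lies a subtree of depth $r-d$. The inputs above one of its edges of level $j$ are the strings of length $N+1$ with a common suffix of length $N+1-j$. For a uniform such edge and large $N$, this suffix has density at most $2^{d+1}$ with respect to the uniform law. By Lemma \ref{spread}, the inputs of the subtree at time $t_i$ are $(t_i,2^{d+1}\kappa)$-spread.

Compare them with inputs given by independent copies of $X$. By \eqref{fix}, these produce independent copies of $X$ on the input edges of $\T_d(v)$, independent of the stacks in $\T_d(v)$. By Lemma \ref{forget}, the two sets of counts on those edges agree at all times $t_i$, except with a probability that tends to $0$ as $r\to\infty$. Letting first $N$ and then $r$ tend to infinity gives convergence of the finite-dimensional distributions, jointly with the stacks. This implies convergence of the point processes \cite{DVJ}.
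\end{proof}

\section{Success rates on different timescales}\label{rates}

Fix $k$ and let $u$ be a uniform string of length $N+k$. For $k\ge1$, the occurrences of $u$ are the passages along one path from an input edge of $\T_k(v)$ to $v$, where $v$ is formed by the last $N$ bits of $u$. For $k\le0$, they are the visits to the $2^{|k|}$ top nodes of $\T_{|k|+1}(v)$, where $v$ is a uniform node beginning with $u$. In the limiting tree of Lemma \ref{loc}, these occurrences form a stationary point process $Z$ of rate $2^{1-k}$. Mark each point $x$ of $Z$ with the bit $\sigma_x$ that follows it, let $x^+$ be the next point, and define
\begin{equation}\label{ck}
c_k=2^{k-1}\,\E\sum_{x\in Z,\;x\le1}\sigma_x\sigma_{x^+}.
\end{equation}

We claim that \emph{for admissible walks, $2\E s(p,N,N+k)-1$ tends to $c_k$.} Let $\Gamma_u(t)$ be the sum of the products of marks over pairs of consecutive occurrences of $u$ during the first $T=\lfloor2nt\rfloor$ steps. Every prediction, except the first one for each string, contributes to such a sum: $+1$ if it is correct and $-1$ if not. By stationarity,
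\[
\bigl|\E\Gamma_u(t)-2^{-N-k}T\,(2\E s-1)\bigr|\le1 .
\]
The corresponding sum in the limiting tree has mean within $1$ of $2^{1-k}tc_k$.

Unless the walk starts or ends inside the tree, $\Gamma_u(t)$ is determined by the stacks and by the order in which the input edges are used. The limiting inputs have no simultaneous points, so $\Gamma_u(t)$ converges in law by Lemma \ref{loc}. It is bounded in $L^2$ by Lemma \ref{spread}, so its mean converges too. Thus $\limsup_N|2\E s-1-c_k|\le2^k/t$ for every $t$, which proves the claim.

It remains to evaluate \eqref{ck}. Let $G_t(z)=\E z^{X(t)}$.

\medskip\noindent\emph{Short windows.} For $k\le0$, the process $Z$ is a sum of $2^{|k|}$ independent copies of $X'+X''$, each marked by its own stack. Two consecutive marks have correlation $\theta$ if they belong to the same copy and $0$ otherwise. One copy has no point in an interval of length $t$ with probability $G_t(0)^2$. By the Palm--Khinchin equation \cite{DVJ}, its gaps have the distribution function $F(t)=1+\frac12\frac{d}{dt}G_t(0)^2$, with the derivative taken from the right. Hence
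\begin{equation}\label{short}
c_k=\theta\int_0^\infty G_t(0)^{\,2^{|k|+1}-2}\,dF(t)\qquad(k\le0).
\end{equation}

For $p=1$ we have $G_t(0)=1-t$ and $F(t)=t$ on $[0,1]$, so $c_{-j}=-1/(2^{j+1}-1)$. The mean success rate over any admissible family of cycles therefore tends to $(2^j-1)/(2^{j+1}-1)$. For large $N$, the cycles whose rate exceeds this value by more than $\varepsilon$ cannot form an admissible family, and neither can those whose rate falls short of it by more than $\varepsilon$. This proves Theorem \ref{thm1}(c).

\medskip\noindent\emph{Long windows.} Let $k\ge1$, and take two points $x<y$ of the copy of $X$ on the first edge of the path. Call its points between $x$ and $y$ \emph{old}. At each of the next $k-1$ nodes one \emph{round} takes place: an independent copy of $X$ is added, and the sum is thinned. We condition each thinning on keeping $x$, which cancels the factor $2^{k-1}$ in \eqref{ck}.

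Let $m_j$ be the number of points between $x$ and $y$ after $j$ rounds. We have $y=x^+$ exactly on the event $\mathcal E$ that $y$ survives all rounds and no old point does. At the last node one more copy of $X$ is added before the marks are read from a stack. Therefore
\begin{equation}\label{long}
c_k=\theta\;\E\sum_{\substack{x<y\text{ in }X\\ x\le1}}G_{y-x}(\theta)\;\E\bigl[\theta^{m_{k-1}}\one_{\mathcal E}\,\big|\,X\bigr]\qquad(k\ge1).
\end{equation}
This proves Theorem \ref{thm1}(b).

Let $\rho_m(dt)$ be the expected number of pairs in this sum with $y-x\in dt$ and exactly $m$ old points. For $k=1$, Eq.~\eqref{long} reads
\[
c_1=\sum_{l\ge0}\pi_l\,\theta^{l+1},\qquad \pi_l=\int_0^\infty\P(X(t)=l)\,\rho_0(dt).
\]
This is Metzler's formula for $N_{obs}=N+1$, with the distribution that he had to take from simulations now expressed through $X$.

\section{Weak antipersistence}\label{weak}

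From now on $1/2<p<1$ and $h=-\theta=1-2q$. The condition $p\le p_c$ is equivalent to $h\le q^2$. The sums in \eqref{long} alternate in sign. We show that they are nevertheless positive in this range. The argument is of the kind used for lattice gases at negative fugacity \cite{SS}.

\begin{lemma}\label{pos}
Let $h\le q^2$ and $z_1,\dots,z_m\in[-h,0]$. For a free stack, either unconditioned or conditioned on $\xi_0=+1$, both numbers
\[
w_\pm=\E\Bigl[\prod_{1\le i\le m:\ \xi_i=+1}z_i\ ;\ \xi_{m+1}=\pm1\Bigr]
\]
are positive.
\end{lemma}

\begin{proof}
We prove $0<qw_+\le w_-$ by induction on $m$. For $m=0$ the pair $(w_-,w_+)$ is $(\frac12,\frac12)$ or $(p,q)$. A further factor $z$ turns it into
\[
(w_-',w_+')=w_-\cdot(q-p\zeta,\;p-q\zeta),\qquad \zeta=-zw_+/w_-\in[0,h/q]\subset[0,q].
\]
Clearly $w'_+>0$. Since $p-q^2=q+h-q^2\le q$, we also have $w'_--qw'_+=w_-\bigl(q^2-(p-q^2)\zeta\bigr)\ge0$.
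\end{proof}

Let $p\le p_c$. Taking all $z_i=\theta$ gives $\E\theta^{S(m)}>0$ for all $m$, so $G_t(\theta)>0$ by \eqref{fix}. Hence $c_1<0$.

For $k\ge2$, condition the inner expectation in \eqref{long} on everything except the stack of the last round. If $y$ has survived so far, which has positive probability, the result is a number $w_+$. Its factors are $z_i=0$ at the remaining old points and $z_i=\theta$ at the other points between $x$ and $y$. Otherwise the result is $0$. So every pair makes a negative contribution to $c_k$.

For $k\le0$, Eq.~\eqref{short} is negative because $G_t(0)>0$. Thus \emph{for $1/2<p\le p_c$ we have $c_k<0$ for every $k$.}

\section{Properties of long windows}\label{longsec}

We next reduce the behaviour of $c_k$ for large $k$ to one eigenvalue. Put
\[
P_m(z)=\E z^{S(m)},\qquad Q_m(z)=\E\bigl[z^{S(m)};\,\xi_{m+1}=+1\,\big|\,\xi_0=+1\bigr].
\]
Both are computed from powers of the transfer matrix $\left(\begin{smallmatrix}q&p\\p&q\end{smallmatrix}\right)\left(\begin{smallmatrix}1&0\\0&z\end{smallmatrix}\right)$, whose eigenvalues solve
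\begin{equation}\label{char}
\lambda^2-q(1+z)\lambda-hz=0 .
\end{equation}
At $\lambda=(1+z)/2$ the left side equals $h(1-z)^2/4$. So for $x\ge0$ the positive root $L(x)$, which is the root of larger modulus, satisfies $L(x)\le(1+x)/2$. For $m\ge1$, the number $P_m(x)$ is the quadratic form of the $(m-1)$-th power of the symmetrized transfer matrix at the vector $(1,\sqrt x)/\sqrt2$. It follows that for all $m\ge0$ and $x\ge0$,
\begin{equation}\label{real}
\tfrac12Q_m(x)\le P_m(x)\le\frac{1+x}{2L(x)}\,L(x)^m,\qquad P_m(x)\le\Bigl(\frac{1+x}2\Bigr)^m .
\end{equation}
Applying the last bound inductively to the processes $X_r$, and then Fatou's lemma, gives
\begin{equation}\label{poisson}
G_t(x)\le e^{t(x-1)}\quad(x\ge0),\qquad\text{and so}\qquad|G_t(\theta)|\le e^{-2qt}.
\end{equation}

For a pair at distance $t$, the numbers $m_j$ form a Markov chain that is killed when $y$ is removed. Its kernel $K_t$ is given by
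\begin{equation}\label{kernel}
\sum_{m'}K_t(m,m')z^{m'}=\E\,Q_{m+X(t)}(z),\qquad K_t\one(m)=\tfrac12\bigl(1+\theta^{m+1}G_t(\theta)\bigr).
\end{equation}
Let $K_t$ act on row vectors with the norm $\sum_m2^m|\nu(m)|$. By \eqref{real} and \eqref{poisson}, row $m$ has norm at most $2(3/2)^me^{t/2}$. So $K_t$ is compact, and by dominated convergence it is norm continuous in $t\ge0$. Its spectral radius $\Lambda(t)$ is therefore continuous. The matrix $K_0$ is triangular with diagonal entries $q^{m+1}$, so $\Lambda(0)=q<1/2$.

For $t>0$ we have $K_t(m,m')>0$ whenever $m'\le m+1$, so $K_t$ is irreducible and aperiodic. We use the Perron--Frobenius theorem for compact positive operators \cite[Ch.~V]{Schaefer}. It says that $\Lambda(t)$ is a simple eigenvalue, that the rest of the spectrum has smaller modulus, and that the left and right eigenvectors $\nu_t$ and $f_t$ are strictly positive. Normalize them by $\nu_t\one=\nu_tf_t=1$. By perturbation theory \cite[Ch.~IV]{Kato}, on each compact subset of $(0,\infty)$ there is $\zeta<1$ such that, uniformly in $t$ and in operator norm,
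\begin{equation}\label{PF}
K_t^k=\Lambda(t)^k\bigl(f_t\nu_t+O(\zeta^k)\bigr).
\end{equation}
With $H_t(z)=\sum_m\nu_t(m)z^m$, Eq.~\eqref{kernel} gives
\begin{equation}\label{eigen}
\Lambda(t)H_t(z)=\sum_m\nu_t(m)\,\E\,Q_{m+X(t)}(z),\qquad 2\Lambda(t)-1=\theta\,G_t(\theta)H_t(\theta).
\end{equation}
In particular $|2\Lambda(t)-1|\le e^{-2qt}$, so $\sup_t\Lambda(t)\ge1/2$.

\begin{lemma}\label{crit}
If $\sup_t\Lambda(t)>1/2$, then $c_k>0$ for large $k$ and $c_k^{1/k}\to\sup_t\Lambda(t)$. If $p\le p_c$, then $|c_k|^{1/k}\to1/2$.
\end{lemma}

\begin{proof}
Let $c_k(J)$ be the part of \eqref{long} with $y-x\in J$. By \eqref{pairs}, the measure $\sum_m\rho_m$ lies between two positive multiples of Lebesgue measure. By \eqref{poisson}, $\sum_m2^m\rho_m([0,R])$ is finite for every $R$.

For any Borel set $J$,
\[
|c_k(J)|\le\sum_m\int_Je^{-2qt}\,K_t^{k-1}\one(m)\,\rho_m(dt).
\]
For $t\le R$ use $K_t^{k-1}\one(m)\le2^m\|K_t^{k-1}\|$ and compactness of $[0,R]$. For $t>R$ use $K_t\one\le(1+e^{-2qR})/2$. Letting $R\to\infty$ gives
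\begin{equation}\label{upper}
\limsup_k|c_k(J)|^{1/k}\le\max\bigl(\tfrac12,\ \sup\nolimits_J\Lambda\bigr).
\end{equation}

Now let $J\subset(0,\infty)$ be a compact interval of positive length on which $\Lambda\ne1/2$. If we drop the condition on the old points from $\mathcal E$, then by \eqref{kernel} and \eqref{PF} the number $c_k(J)$ becomes
\[
\sum_m\int_JK_t^{k-1}(2K_t-1)\one(m)\,\rho_m(dt)
=\sum_m\int_J\Lambda^{k-1}(2\Lambda-1)f_t(m)\,\rho_m(dt)+O\bigl((\zeta\max\nolimits_J\Lambda)^k\bigr).
\]
The main term has the sign of $2\Lambda-1$ on $J$, and the $k$-th root of its modulus tends to $\max_J\Lambda$.

If an old point survives, then $m_j\ge1$ in every round. The error made by dropping the condition is therefore at most $\sum_m\int_J\hat K_t^{k-1}\one(m)\rho_m(dt)$, where $\hat K_t$ is $K_t$ with column $0$ set to zero. The spectral radius $\hat\Lambda(t)$ of $\hat K_t$ is continuous and smaller than $\Lambda(t)$. Indeed, if it is positive, the Krein--Rutman theorem gives a nonnegative left eigenvector $\hat\nu$ for it, and $\hat\Lambda\,\hat\nu f_t=\hat\nu\hat K_tf_t<\hat\nu K_tf_t=\Lambda\,\hat\nu f_t$. So this error is also exponentially smaller than the main term. Hence $c_k(J)$ eventually has the sign of $2\Lambda-1$, and $|c_k(J)|^{1/k}\to\max_J\Lambda$.

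If $\sup\Lambda>1/2$, the maximizers form a compact subset of $(0,\infty)$. Cover it by the interiors of finitely many disjoint compact intervals on which $\Lambda>1/2$, and apply \eqref{upper} to the complement. This proves the first statement.

If $p\le p_c$, Lemma \ref{pos} and \eqref{eigen} give $H_t(\theta)>0$, so $\Lambda(t)<1/2$ for all $t$. Then \eqref{upper} gives $\limsup|c_k|^{1/k}\le1/2$. All pairs contribute with the same sign, so $|c_k|\ge|c_k([R,R+1])|$. Letting $R\to\infty$ gives the matching lower bound.
\end{proof}

This completes the proof of Theorem \ref{thm2}(a).

\section{Strong antipersistence}\label{strong}

Let $p_c<p<1$, so that $h>q^2$. By Lemma \ref{crit} and \eqref{eigen}, it suffices to find one $t$ at which $G_t(\theta)$ and $H_t(\theta)$ have opposite signs. We will show that both oscillate as $t\to\infty$, and that they are out of phase.

Suppose that $z\ne1$ and that \eqref{char} has distinct roots $\lambda,\lambda'$. Since $P_0=1$ and $P_1=(1+z)/2$, we have $P_m=\alpha\lambda^m+\alpha'\lambda'^m$, where
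\begin{equation}\label{coef}
\alpha=\frac{(1+z)/2-\lambda'}{\lambda-\lambda'},\qquad\alpha+\alpha'=1,\qquad\alpha\alpha'=-\frac{h(1-z)^2}{4(\lambda-\lambda')^2}\ne0 .
\end{equation}
Stationarity of the stack gives $(1-z)^2Q_m=2(P_{m+2}-2P_{m+1}+P_m)$. Hence \eqref{fix} and \eqref{eigen} become
\begin{align}
G_t(z)&=\alpha\,G_t(\lambda)^2+\alpha'\,G_t(\lambda')^2,\label{Geq}\\
\tfrac12\Lambda(t)(1-z)^2H_t(z)&=\alpha(1-\lambda)^2G_t(\lambda)H_t(\lambda)+\alpha'(1-\lambda')^2G_t(\lambda')H_t(\lambda').\label{Heq}
\end{align}
For $|z|\le1$ both roots lie in the closed unit disc, because the transfer matrix has absolute row sums at most $1$.

At $z_0=\theta$ the roots are $z_1$ and $\bar z_1$, where
\[
z_1=q^2+i\sqrt{h^2-q^4}.
\]
They are not real, precisely because $p>p_c$. For $j\ge1$, let $z_{j+1}$ and $z'_{j+1}$ be the roots at $z=z_j$ of larger and smaller modulus. Let $\alpha_j,\alpha_j'$ be the coefficients at $z=z_j$, with $\lambda=z_{j+1}$. Our aim is to show that for $j\ge1$ the terms with $z'_{j+1}$ are negligible.

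We compare the sequence $z_j$ with real orbits of $L$. On $[0,1]$, the map $L$ is the inverse of the increasing convex function $\lambda(\lambda-q)/(q\lambda+h)$ on $[q,1]$, which has slope $2$ at $\lambda=1$. So $L'\ge1/2$ on $[0,1]$, with $L(1)=1$ and $L'(1)=1/2$. Also $L(x)>x$ for $x<1$. By Koenigs' linearization theorem \cite[\S8]{Milnor}, the limit
\[
\Psi(z)=\lim_{i\to\infty}2^i\bigl(L^i(z)-1\bigr),
\]
where $L^i$ is the $i$-th iterate, exists and is analytic in a complex neighbourhood of $[0,1]$. It is real on $[0,1]$, injective near $1$, and satisfies $\Psi\circ L=\Psi/2$.

\begin{lemma}\label{orbit}
The limit $\psi=\lim_j2^j(z_j-1)$ exists and is not real. With $\eta=q/12$, we have for all $j\ge1$
\[
|z_{j+1}|-|z'_{j+1}|\ge q/\sqrt2,\qquad\Psi(|z'_{j+1}|)\le2^{-j-1}\Re\psi-\eta .
\]
\end{lemma}

\begin{proof}
Let $z=xe^{i\omega}$ with $0<x\le1$ and $0<\omega\le\pi/2$, and write a root of \eqref{char} as $\sqrt z\,Re^{i\varphi}$ with $R>0$. The real and imaginary parts of the equation are
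\begin{align*}
(R-h/R)\cos\varphi&=q(x^{1/2}+x^{-1/2})\cos(\omega/2),\\
(R+h/R)\sin\varphi&=q(x^{1/2}-x^{-1/2})\sin(\omega/2).
\end{align*}
The two values of $R$ have product $h$, and the first equation excludes $R=\sqrt h$. So the larger root has $R>\sqrt h$ and $\cos\varphi>0$. Dividing the equations gives $-\omega/2<\varphi\le0$. Its argument thus lies in $(0,\omega/2]$. The moduli of the two roots differ by $\sqrt x\,(R-h/R)\ge q(1+x)\cos(\omega/2)$.

Write $z_j=x_je^{i\omega_j}$. By induction $0<\omega_j\le\pi2^{-j}$ for $j\ge1$, and
\[
x_{j+1}-hx_j/x_{j+1}=x_{j+1}-|z'_{j+1}|\ge q(1+x_j)\cos(\omega_j/2)\ge q/\sqrt2 .
\]
The positive root of $y^2-By-hx_j$ is an increasing $1$-Lipschitz function of $B$, and equals $L(x_j)$ at $B=q(1+x_j)$. Hence $x_{j+1}\ge L(x_j)-q\omega_j^2/4$.

Fix $j\ge1$ and let $\gamma_i=x_{j+1+i}-L^i(|z'_{j+1}|)$. As long as $\gamma_i\ge0$, the bound $L'\ge1/2$ gives $\gamma_{i+1}\ge\gamma_i/2-q\pi^24^{-i-3}$. By induction,
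\[
2^i\gamma_i\ge q\Bigl(\frac1{\sqrt2}-\frac{\pi^2}{16}\Bigr)>\eta\qquad\text{for all }i\ge0 .
\]
In particular $x_j\to1$, and so $z_j\to1$. For large $j$ we then have $z_{j+1}=L(z_j)$, so $\psi$ exists and equals $2^j\Psi(z_j)$. Near $1$ the map $\Psi$ is injective and commutes with conjugation. Since $z_j$ is not real, neither is $\psi$. Finally, $2^i\gamma_i\to2^{-j-1}\Re\psi-\Psi(|z'_{j+1}|)$ as $i\to\infty$.
\end{proof}

It follows that $|1-z_j|$ is of order $2^{-j}$ and that $\Re\psi\le0$. By \eqref{coef}, $\alpha_j\ne0$, $\alpha_j\to1$, and $\alpha'_j=1-\alpha_j=O(4^{-j})$.

\begin{lemma}\label{bounds}
For large $t$ and $|z|\le1$,
\[
|G_t(z)|\le Ce^{t\Psi(|z|)},\qquad|H_t(z)|\le t^Ce^{t\Psi(|z|)},\qquad H_t'(1)\le Ct .
\]
\end{lemma}

\begin{proof}
It suffices to take $z=x\in[0,1]$. The factor $B(x)=(1+x)/(2L(x))$ in \eqref{real} is $1+O((1-x)^2)$. Iterating $G_t(x)\le B(x)G_t(L(x))^2$ and using \eqref{poisson} gives
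\[
G_t(x)\le e^{t\Psi(x)}\prod_{i\ge0}B(L^i(x))^{2^i}.
\]
The product is bounded, since $1-L^i(x)=O(2^{-i})$.

For large $t$ we have $\Lambda(t)\ge1/3$. Then \eqref{eigen} and \eqref{real} give $H_t(x)\le Ce^{t\Psi(x)/2}H_t(L(x))$. Iterating this $\lceil\log_2t\rceil$ times and using $H_t\le1$ proves the second bound.

Finally, $Q_m'(1)=\frac14\sum_{i=1}^m(1+\theta^i)(1+\theta^{m+1-i})\le m/4+C$. So \eqref{eigen} gives $\Lambda(t) H'_t(1)\le(H_t'(1)+t)/4+C$, which proves the third bound.
\end{proof}

\begin{lemma}\label{asym}
Let $A=\prod_{i\ge1}\alpha_i^{2^i}$, which is not zero. As $t\to\infty$,
\[
G_t(z_1)^2=Ae^{t\psi}\bigl(1+O(e^{-\eta t})\bigr),\qquad 4(1-z_1)^2\frac{H_t(z_1)}{G_t(z_1)}=\psi^2+O(e^{-\eta t}).
\]
\end{lemma}

\begin{proof}
Put $g_j=G_t(z_j)$ and $e_j=\exp(t2^{-j}\Re\psi)\le1$. By Lemmas \ref{orbit} and \ref{bounds}, uniformly in $j\ge1$,
\begin{equation}\label{small}
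|G_t(z'_{j+1})|^2\le Ce_je^{-2\eta t},\qquad|G_t(z'_{j+1})H_t(z'_{j+1})|\le t^Ce_je^{-2\eta t}.
\end{equation}
When $g_{j+1}\ne0$, define $\delta_j$ by $g_j=\alpha_j(1+\delta_j)g_{j+1}^2$. Then \eqref{Geq} gives
\begin{equation}\label{delta}
|\delta_j|\le C4^{-j}e^{-2\eta t}\,e_j/|g_{j+1}|^2 .
\end{equation}

Fix a large $t$. We show by downward induction that $\delta_j$ is defined and $|\delta_j|\le4^{-j}$ for all $j\ge1$. As $j\to\infty$ we have $g_j=1+t\psi2^{-j}+o(2^{-j})$, so this holds for all large $j$ by \eqref{delta}. Suppose it holds for all indices above $j$. Iterating the definition of $\delta_i$ then gives
\begin{equation}\label{prod}
g_{j+1}=\exp(t\psi2^{-j-1})\prod_{i>j}\bigl[\alpha_i(1+\delta_i)\bigr]^{2^{i-j-1}}.
\end{equation}
Thus $|g_{j+1}|\ge c\,e_{j+1}$, with $c$ independent of $j$ and $t$. By \eqref{delta}, $|\delta_j|\le C4^{-j}e^{-2\eta t}\le4^{-j}$, which completes the induction. Equation \eqref{prod} with $j=0$, together with the stronger of these two bounds on $\delta_j$, gives the first statement.

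Now put $r_j=4^j(1-z_j)^2H_t(z_j)/g_j$. Dividing \eqref{Heq} by $g_j$ and using \eqref{small}, we get, uniformly in $j\ge1$,
\[
r_j=\frac{r_{j+1}}{2\Lambda(t)(1+\delta_j)}+O(t^Ce^{-2\eta t}).
\]
The denominator is $1+O(e^{-2\eta t})$. At $j=\lceil t\rceil$, the bounds $G_t'(1)=t$ and $H'_t(1)\le Ct$ show that $g_j$ and $H_t(z_j)$ are $1+O(t2^{-t})$. So $r_j=\psi^2+O(t2^{-t})$ there. Descending from this index to $j=1$ gives the second statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
At $z=\theta$, the two terms on the right of \eqref{Geq} are complex conjugates, and so are those of \eqref{Heq}. With $w=\alpha_0g_1^2$ and $1-\theta=2p$, this gives $G_t(\theta)=2\Re w$ and $4p^2\Lambda(t)H_t(\theta)=\Re(wr_1)$. By \eqref{eigen} and Lemma \ref{asym},
\[
\Lambda(2\Lambda-1)=-\frac{h}{2p^2}|\alpha_0A\psi|^2e^{2t\Re\psi}\bigl[\cos\varphi\,\cos(\varphi+2\arg\psi)+O(e^{-\eta t})\bigr],
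\]
where $\varphi=\arg(\alpha_0A)+t\Im\psi$. The product of cosines has minimum $-\sin^2(\arg\psi)$, and attains it in every $t$-interval of length $\pi/|\Im\psi|$. At these times,
\begin{equation}\label{gain}
\Lambda(2\Lambda-1)=\frac{h}{2p^2}|\alpha_0A|^2e^{2t\Re\psi}\bigl[(\Im\psi)^2+O(e^{-\eta t})\bigr].
\end{equation}
This is positive for large $t$, because $\psi$ is not real. Lemma \ref{crit} finishes the proof, and shows that $\Lambda_*=\sup_t\Lambda(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(c)]
Let $\varepsilon=p-p_c$ be small. Then $\Im z_1$ and $\omega_1$ are of order $\sqrt\varepsilon$. The sequence $(z_j)_{j\ge1}$ depends continuously on $p$ up to and including $p_c$, where it is the orbit of the real point $q^2$ under $L$. Along it the two roots stay at least $q/\sqrt2$ apart, and the convergence in Koenigs' theorem is uniform in $p$. So the constants in Lemmas \ref{bounds} and \ref{asym}, and the lower bound required of $t$, can be chosen independently of $\varepsilon$. For the same reason $|A|$ and $|\psi|$ stay bounded away from $0$ and $\infty$.

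Since $\psi=2\Psi(z_1)$ and $\Psi'\ge1$ on $[0,1]$, the number $\Im\psi$ is of order $\sqrt\varepsilon$. Also $|\alpha_0|\ge\Re\alpha_0=1/2$. Use \eqref{gain} at a time between $\pi/|\Im\psi|$ and $2\pi/|\Im\psi|$. The error term is then much smaller than $\varepsilon$, and the lower bound follows.

For the upper bound, let $u_m$ be either $h^{-m}P_m(\theta)$ or $h^{-m}Q_m(\theta)$. Since $|z_1|=h$,
\[
u_m=u_0\cos m\omega_1+(u_1-u_0\cos\omega_1)\frac{\sin m\omega_1}{\sin\omega_1}.
\]
The pair $(u_0,u_1)$ is $(1,q/h)$ or $(q,\,p^2/h-q^2)$, and in both cases $u_1>u_0>0$ near $p_c$. Thus $u_m>0$ for $m\omega_1\le\pi/2$, and $|u_m|\le C(1+m)$ for all $m$. So $P_m(\theta)$ and $Q_m(\theta)$ are at least $-e^{-c/\sqrt\varepsilon}$ for every $m$. Their averages $G_t(\theta)$ and $\Lambda(t)H_t(\theta)$ therefore lie in $[-e^{-c/\sqrt\varepsilon},1]$. By \eqref{eigen}, $\Lambda(2\Lambda-1)\le e^{-c/\sqrt\varepsilon}$ for all $t>0$.
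\end{proof}

\section{Results and conclusion}

For large $N$, the passages of the stationary antipersistent walk through the edges upstream of a typical node are described by the fixed point of Eq.~\eqref{fix}. This gives the limiting success rate for every fixed difference between the windows of the observer and the source. At $p=1$ it shows that Metzler's values $1/3$ and $3/7$ are asymptotically correct on almost all De Bruijn cycles, and that they continue as $7/15$, $15/31$, and so on.

In this limit, the antipersistent source has two regimes. For $1/2<p\le2-\sqrt2$ it defeats every observer who relies on the last occurrence, however many extra bits he keeps. For $2-\sqrt2<p<1$ there are time lags at which two passages along the same edge tend to stay together for longer than chance would allow, and a sufficiently long window profits from them. At the threshold, the growth rate $\Lambda_*$ leaves the value $1/2$ more slowly than any power of $p-p_c$.

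All these statements take $N\to\infty$ before the window difference $k$ grows. They do not cover windows for which $k$ increases with $N$, and they do not give in closed form the value of $p$ at which a particular window starts to win.

\end{document}
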